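\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\blkdiag}{blkdiag}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}

\begin{document}

\title[A network preconditioner for Stokes--Brinkman systems]{A network
preconditioner for arrow-shaped Stokes--Brinkman systems in arbitrary voxel
geometries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the block-arrow double saddle-point systems that describe slow viscous
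flow under two constraints: incompressibility, and a pointwise drag or no-slip
condition. The discretization is the staggered (MAC) scheme with constant
viscosity on a uniform grid of $n$ cells, in a fixed dimension $d\ge2$. Each cell
carries an arbitrary scalar resistance in $[0,\infty]$, so every voxel geometry is
allowed. We prove that the full pressure Schur complement is spectrally equivalent
to a Schur complement of an explicit graph Laplacian with $O(n)$ edges, up to a
factor $O(\log^4n)$ that is independent of the geometry and the resistances. With
the resulting block diagonal preconditioner, MINRES reduces the residual by a
factor $\varepsilon$ in $O(\log^2n\,\log(1/\varepsilon))$ iterations. Using a
randomized Laplacian solver, setup and solution take
$O(n\log^5n\,\log(1/\varepsilon))$ expected operations in exact arithmetic and
succeed with high probability.
\end{abstract}
\maketitle

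\section{Introduction}

This paper deals with linear systems whose coefficient matrix is the double
saddle-point arrow matrix
\begin{equation}\label{arrow}
\mathcal A=\begin{bmatrix}A_0&B_1^\top&B_2^\top\\ B_1&-A_1&0\\ B_2&0&-A_2\end{bmatrix},
\end{equation}
and which describe slow viscous flow through a porous medium. The block $A_0$ is a
discrete vector Laplacian. The first arm $(B_1,A_1)$ imposes drag or no-slip at
individual grid points, and the second arm $(B_2,A_2)$ imposes incompressibility.
For $A_2=0$ this is a discretization of the Stokes--Brinkman equations
\[
-\Delta u+wu+\nabla p=f,\qquad \dv u=g .
\]
Two hypotheses are in force in all that follows.

\begin{Assumption}\label{ass1}
The discretization is the MAC scheme of Section~\ref{sec:schur}, on a cubic box of
$n=2^{dL}$ cells with no-slip walls, in a fixed dimension $d\ge2$. Viscosity and
mesh size are scaled to one. The resistance $w$ takes one value in $[0,\infty]$ on
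each cell.
\end{Assumption}

\begin{Assumption}\label{ass2}
$A_2$ has $O(n)$ nonzero entries and is of \emph{Laplacian type}: it is symmetric,
with nonpositive off-diagonal entries and nonnegative row sums.
\end{Assumption}

Nothing else is required of $w$. The value $\infty$ marks a solid cell, so Stokes
flow in an arbitrary union of cells is included, as are the high-contrast problems
of fictitious domain methods and topology optimization. The block $A_2$ may hold a
storage, Darcy or stabilization term.

Block diagonal preconditioners for arrow matrices are analyzed in \cite{BB,BG}. The
last Schur complement of \eqref{arrow} is
\begin{equation}\label{S2}
S_2=A_2+B_2A_0^{-1}B_2^\top-\Delta_2,\qquad
\Delta_2=B_2A_0^{-1}B_1^\top\bigl(A_1+B_1A_0^{-1}B_1^\top\bigr)^{-1}B_1A_0^{-1}B_2^\top .
\end{equation}
Since $\Delta_2$ is too expensive to form, Bergamaschi and Bergamaschi \cite{BB}
drop it. Their analysis shows that convergence then depends on the angle between
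the two arms. Their reverse preconditioner avoids this dependence, but needs a
costly solve with an ill-conditioned leading block. For \eqref{arrow} the angle is
governed by the inf-sup constant of the pore space, which already degenerates in a
long channel \cite{CO}. We ask whether $\Delta_2$ can be accounted for cheaply,
whatever the angle.

Good approximations of $S_2$ are known in particular regimes: the pressure mass
matrix in a fixed domain \cite{SW}, the Cahouet--Chabard preconditioner for
constant $w$ \cite{CC}, and diffusion-like operators such as the SIMPLE matrix in
channels and tight geometries \cite{MBF,PIOM}. Two-level methods with spectral
coarse spaces are robust in the contrast and have been analyzed for planar Brinkman
flow \cite{EGLW}, but they leave a coarse problem to be solved. For an arbitrary
three-dimensional geometry, nested dissection costs $O(n^2)$ operations. Combining
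SIMPLE with fast Laplacian solvers \cite{ST,KS} gives $n^{4/3}$ up to logarithms
(Section~\ref{sec:examples}). We know of no earlier nearly linear bound. Laplacian
solvers alone do not provide one, because $S_2$ is dense and is not of Laplacian
type. In fact, slight generalizations of Laplacians are as hard as general linear
systems \cite{KZ}.

Our main result, Theorem~\ref{thm:main}, is that under Assumptions~\ref{ass1}
and~\ref{ass2} the matrix $S_2$ is nevertheless an electrical network, up to a
factor $O(\log^4n)$. The network consists of the grid together with those dyadic
cubes in which the obstacles have small capacity. It has $O(n)$ edges and is found
by solving scalar diffusion problems. As a consequence, in exact arithmetic, a
randomized algorithm solves the system in nearly linear time for every $w$
(Corollary~\ref{cor:cost}).

Several ingredients have precedents. Pore network models go back to Fatt
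\cite{Fatt}, and preconditioners with auxiliary vertices to Gremban \cite{Gremban}.
Sorting cubes by capacity is Molchanov's idea, see \cite{MS}. The main difficulty is
to carry a divergence-free flow past obstacles that cluster on many scales.
Constructions for John domains \cite{ADM} are not uniform in this situation, and the
same difficulty is prominent in homogenization \cite{GH}. We first construct a
bounded flow and then smooth it by a convex minimization. The smoothing estimate
adapts to a degenerate weight the second-order inequalities for quasilinear
equations of Cianchi and Maz'ya \cite{CM}.

Section~\ref{sec:schur} expresses $S_2$ variationally, and Section~\ref{sec:prec}
defines the network and the preconditioner. Section~\ref{sec:eig} proves the
spectral equivalence. Section~\ref{sec:appl} derives eigenvalue intervals and
operation counts for the saddle-point system, and Section~\ref{sec:conc} concludes.
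The letter $C$ denotes positive constants that depend only on $d$, and $\preceq$ is
the semidefinite order.

\section{Schur complements: variational expression and properties}\label{sec:schur}

A cell is a point $x\in\mathbb Z^d$, which we also regard as the cube $x+[0,1]^d$.
Let $m=2^L$ with $L\ge1$, let $\Omega=\{0,\dots,m-1\}^d$, and put $w=\infty$ outside
$\Omega$. The face $(x,j)$ separates $x$ from $x+e_j$ and has resistance
\[
W_j(x)=\tfrac12\bigl(w(x)+w(x+e_j)\bigr).
\]
A pressure is a vector indexed by $\Omega$. A velocity $u$ has one value $u_j(x)$ on
each face, equal to zero unless both adjacent cells lie in $\Omega$. For a function
$v$ on a set of cells $R$, let
\[
\cD_R(v)=\sum_{i=1}^d\ \sum_{x,\,x+e_i\in R}\bigl(v(x+e_i)-v(x)\bigr)^2 .
\]
The blocks of \eqref{arrow} are given by
\[
u^\top A_0u=\sum_{j}\cD_{\mathbb Z^d}(u_j),\qquad B_2=-\dv,\qquad
\dv u(x)=\sum_j\bigl(u_j(x)-u_j(x-e_j)\bigr).
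\]
The matrix $B_1$ selects the interior faces with positive resistance, and $A_1$ is
diagonal with entries $1/W_j(x)$, where $1/\infty=0$.

Let $\cV$ be the space of velocities that vanish on all faces of infinite
resistance. With the convention $\infty\cdot0=0$, define for $u\in\cV$
\[
\cE_R(u_j)=\cD_R(u_j)+\sum_{x\in R}W_j(x)u_j(x)^2,\qquad
\cE(u)=\sum_j\cE_{\mathbb Z^d}(u_j)=u^\top\Sigma u .
\]
The matrix $\Sigma$ is the reverse Schur complement of the first arm. It is sparse,
positive definite and of Laplacian type. Let $B$ be the restriction of $B_2$ to
$\cV$, and let $W$ be the diagonal matrix of the finite face resistances.

\begin{lemma}\label{lem:schur}
$S_2=A_2+S$, where $S=B\Sigma^{-1}B^\top$. Moreover, $p^\top Sp$ is the least
$s\ge0$ such that
\begin{equation}\label{var}
(p^\top\dv u)^2\le s\,\cE(u)\qquad\text{for all }u\in\cV .
\end{equation}
\end{lemma}

\begin{proof}
Solve $A_0u+B_1^\top\lambda=B_2^\top p$, $B_1u-A_1\lambda=0$. Eliminating $u$ first
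gives $B_2u=(S_2-A_2)p$, by \eqref{S2}. On the other hand, the second equation says
that $u\in\cV$ and that $\lambda=Wu$ on the faces of finite positive resistance. The
first equation then gives $\Sigma u=B^\top p$, so that $B_2u=Sp$. The last assertion
is the Cauchy--Schwarz inequality in the $\Sigma$ inner product.
\end{proof}

The same elimination of the first arm reduces a system with $\mathcal A$, in $O(n)$
operations, to a system with
\[
\cK=\begin{bmatrix}\Sigma&B^\top\\ B&-A_2\end{bmatrix}.
\]
The multipliers $\lambda$ are recovered afterwards from the first block row of
\eqref{arrow}.

The matrices $\cK$ and $S_2$ may be singular. Join two cells if they share a face of
finite resistance or are coupled by $A_2$. The kernel of $S_2$ is spanned by the
indicator vectors of those connected components on which all row sums of $A_2$
vanish. Whenever we solve a consistent system, we \emph{ground} it: we set the
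pressure to zero in one cell of each such component and delete the corresponding row
and column. After grounding, $S_2$ is positive definite.

\section{Block diagonal preconditioners}\label{sec:prec}

\subsection{Open and closed cubes}
A \emph{cube of level $\ell$}, $0\le\ell\le L$, is a set of cells
$Q=ra+\{0,\dots,r-1\}^d$ with side $r=2^\ell$ and $a\in\mathbb Z^d$. Cubes of level
$0$ are cells, and a cube of level $\ell\ge1$ has $2^d$ children. For odd $k$, the
concentric box of side $kr$ is denoted by $kQ$. Put $\bar w=\min(w,1)$ and define
\begin{equation}\label{cap}
\cp(Q)=r^{2-d}\min_\phi\Bigl\{\cD_{5Q}(\phi)+\sum_{x\in5Q}\bar w(x)\phi(x)^2
+r^{-2}\sum_{x\in5Q}(1-\phi(x))^2\Bigr\}.
\end{equation}
Fix $0<\gamma<1/2$. We declare each cube \emph{open} or \emph{closed}, in any way
such that
\begin{equation}\label{open}
\cp(Q)\le\gamma\ \text{ if $Q$ is open},\qquad
\cp(Q)\ge\gamma/2\ \text{ if $Q$ is closed}.
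\end{equation}
The slack allows the capacities to be computed approximately.

Write $v_R$ for the mean of $v$ over $R$. The discrete Poincar\'e inequality on a
cubic box $R$ of side $\rho$ reads $\sum_R(v-v_R)^2\le C\rho^2\cD_R(v)$. It implies
that, for cubic boxes $R'\subset R$ with sides between $r/2$ and $7r$,
\begin{equation}\label{means}
(v_{R'}-v_R)^2\le Cr^{2-d}\cD_R(v).
\end{equation}

\begin{lemma}\label{lem:closed}
\textup{(i)} If $Q$ is open then $5Q\subset\Omega$. If a cell $x$ is open then
$w(x)<1$.

\textup{(ii)} Let $u\in\cV$ and $v=u_j$. Let $Q$ have side $r$, and suppose that
$3Q$ contains a closed cube of side $r$ or $r/2$. Then every cube $R\subset3Q$ of
side $r$ or $r/2$ satisfies
\[
v_R^2\le C\gamma^{-1}r^{2-d}\cE_{7Q}(v).
\]
\end{lemma}

\begin{proof}
(i) In either excluded case, $5Q$ contains $r^d$ cells with $\bar w=1$. Since
$t^2+r^{-2}(1-t)^2\ge1/(1+r^2)$ for all $t$, we get $\cp(Q)\ge r^2/(1+r^2)\ge1/2$.

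(ii) Let $P$ be the closed cube. If $v_{5P}\ne0$, insert $\phi=v/v_{5P}$ in
\eqref{cap}. The bound $\bar wv^2\le2W_jv^2$ and the Poincar\'e inequality give
$\gamma\,v_{5P}^2\le Cr^{2-d}\cE_{5P}(v)$. As $5P\subset7Q$, inequality
\eqref{means} compares both $v_{5P}$ and $v_R$ with $v_{7Q}$.
\end{proof}

Let $\ell_*$ be the least integer $\ge1$ such that no cube of level $\ge\ell_*$ is
open. By part (i), $\ell_*\le L\le\log_2n$. Roughly speaking, $2^{\ell_*}$ is the
width in cells of the largest region in which the flow meets little drag.

\subsection{The network}
The network has the following edges.
\begin{itemize}
\item \emph{Level $0$.} Cells $x$ and $x+e_j$ with $W_j(x)<\infty$ are joined with
conductance $1/(1+W_j(x))$.
\item \emph{Level $\ell\ge1$.} Each open cube of level $\ell$ is joined to its $2^d$
children, open or not, and to each open cube of level $\ell$ with which it shares a
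face. These edges have conductance $2^{d\ell}$.
\end{itemize}
The vertices are the cells of $\Omega$ and the larger cubes that are endpoints of
edges. There are $O(n)$ edges, since $\Omega$ contains $2^{-d\ell}n$ cubes of level
$\ell$.

For a function $\pi$ on the vertices, let $\cN_\ell(\pi)$ be the sum, over the edges
of level $\ell$, of the conductance times the squared difference of $\pi$. Put
$\cN=\sum_{\ell<\ell_*}\cN_\ell$, and define
\begin{equation}\label{Shat}
p^\top\widehat Sp=\min\{\cN(\pi):\ \pi_x=p(x)\text{ for all cells }x\in\Omega\}.
\end{equation}
The level-$0$ edges alone give $T=B(I+W)^{-1}B^\top$, which is the SIMPLE matrix up
to a constant factor.

The preconditioner for $\cK$ is
\begin{equation}\label{PD}
\cP_D=\blkdiag(\Sigma,\widehat S_2),\qquad \widehat S_2=A_2+\ell_*\widehat S .
\end{equation}
It treats the first arm in reverse and the second arm forward. The block
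$\widehat S_2$ is never formed. It is the Schur complement, onto the cells, of the
sparse matrix $N_2$ of the quadratic form $p^\top A_2p+\ell_*\cN(\pi)$, and $N_2$ is
of Laplacian type. A solve with $\widehat S_2$ is therefore one solve with $N_2$,
with zero right-hand side at the larger cubes. Components of the network that
contain no cell do not affect \eqref{Shat} and are left out of $N_2$.

\section{Eigenvalues of the preconditioned Schur complement}\label{sec:eig}

\begin{theorem}\label{thm:main}
There is $\gamma_0\in(0,1/2)$, depending only on $d$, with the following property.
Under Assumption~\ref{ass1}, for every $0<\gamma\le\gamma_0$ and every choice of open
cubes satisfying \eqref{open},
\[
C^{-1}\ell_*^{-3}\,\widehat S\ \preceq\ S\ \preceq\ C\gamma^{-1}\ell_*\,\widehat S .
\]
The constant $C$ is independent of $n$ and $w$.
\end{theorem}

The upper bound is proved in Section~\ref{sec:upper}. The lower bound occupies
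Sections~\ref{sec:smooth}--\ref{sec:lower}.

\subsection{The upper bound}\label{sec:upper}
Fix $u\in\cV$ and a function $\pi$ that agrees with $p$ on the cells of $\Omega$. Set
$\pi=0$ on all cubes that are not vertices. By \eqref{var} and \eqref{Shat}, it is
enough to prove that
\begin{equation}\label{goal}
(p^\top\dv u)^2\le C\gamma^{-1}\ell_*\,\cE(u)\,\cN(\pi).
\end{equation}
Summation by parts gives $-p^\top\dv u=\sum_j\sum_xu_j(x)(\pi_{x+e_j}-\pi_x)$. We
treat one direction $j$ at a time. Put $v=u_j$, and call the inner sum $I$.

For a cube $Q$ of side $r$, let $Q^\pm=Q\pm re_j$. Put $\alpha_Q=v_Q$ if $Q$ and
$Q^+$ are both open, and $\alpha_Q=0$ otherwise. Define
\[
I_\ell=2^{\ell(d-1)}\sum_{Q\text{ of level }\ell}\alpha_Q(\pi_{Q^+}-\pi_Q),
\qquad\text{so that } I_{\ell_*}=0 .
\]

\emph{The finest level.} The difference $I-I_0$ is the part of $I$ that comes from
faces of finite resistance next to a closed cell. On such a face,
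Lemma~\ref{lem:closed} gives $v(x)^2\le C\gamma^{-1}\cE_{7\{x\}}(v)$. The sum of
$(1+W_j(x))v(x)^2$ over these faces is therefore at most $C\gamma^{-1}\cE(u)$. By
Cauchy--Schwarz,
\begin{equation}\label{step0}
(I-I_0)^2\le C\gamma^{-1}\cE(u)\,\cN_0(\pi).
\end{equation}

\emph{Two consecutive levels.} Let $1\le\ell\le\ell_*$ and $r=2^\ell$. Below, $Q$
runs over level $\ell$, $q$ runs over level $\ell-1$, and $\widehat q$ is the parent
of $q$. With $t_Q=\pi_Q-2^{-d}\sum_{q\subset Q}\pi_q$, we have
\[
\pi_{Q^+}-\pi_Q=t_{Q^+}-t_Q+2^{-d}\sum_{q\subset Q}
\bigl[(\pi_{q^{++}}-\pi_{q^+})+(\pi_{q^+}-\pi_q)\bigr].
\]
Inserting this in $I_\ell$ and collecting terms yields
\begin{equation}\label{tele}
I_\ell-I_{\ell-1}=r^{d-1}\sum_Q(\alpha_{Q^-}-\alpha_Q)\,t_Q
+(r/2)^{d-1}\sum_q\beta_q\,(\pi_{q^+}-\pi_q),
\end{equation}
where $\beta_q=\frac12(\alpha_{\widehat q}+\alpha_{\widehat{q^-}})-\alpha_q$.

We first bound the coefficients $\alpha_{Q^-}-\alpha_Q$ and $\beta_q$, $q\subset Q$.
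They involve only the cubes $Q^-,Q,Q^+,q,q^+$, which lie in $3Q$. If these cubes are
all open, the coefficient is a combination of means of $v$ with weights adding up to
zero, and \eqref{means} applies. If one of them is closed,
Lemma~\ref{lem:closed}(ii) applies to each mean. In both cases the square of the
coefficient is at most $C\gamma^{-1}r^{2-d}\cE_{7Q}(v)$. Hence the squares of all the
coefficients add up to at most $C\gamma^{-1}r^{2-d}\cE(u)$.

We next bound the factors that multiply nonzero coefficients. There are three cases.
\begin{itemize}
\item If $\alpha_{Q^-}\ne\alpha_Q$, then $Q$ is open, and $t_Q$ is an average of
differences along edges of level $\ell$.
\item If $\alpha_q\ne0$, then $q$ and $q^+$ are joined by an edge of level $\ell-1$.
Its conductance is at least $\frac12(r/2)^d$; for $\ell=1$ this follows from
Lemma~\ref{lem:closed}(i).
\item If $\alpha_P\ne0$ for $P=\widehat q$ or $P=\widehat{q^-}$, then $q$ and $q^+$
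are children of the open cubes $P$, $P^+$. They are joined by at most three edges of
level $\ell$.
\end{itemize}
Each edge is used at most $C$ times. The squares of these factors therefore add up
to at most $Cr^{-d}(\cN_{\ell-1}(\pi)+\cN_\ell(\pi))$. Applying Cauchy--Schwarz in
\eqref{tele}, the powers of $r$ cancel, and
\[
(I_\ell-I_{\ell-1})^2\le C\gamma^{-1}\cE(u)\bigl(\cN_{\ell-1}(\pi)+\cN_\ell(\pi)\bigr).
\]
Finally, $I=(I-I_0)+\sum_{\ell=1}^{\ell_*}(I_{\ell-1}-I_\ell)$. Together with
\eqref{step0}, one more application of Cauchy--Schwarz gives \eqref{goal}. \qed

\subsection{Smoothing a bounded flow}\label{sec:smooth}
The next lemma is stated in the continuum. It replaces a bounded flow by an $H^1$
flow with the same divergence, without entering the obstacle $\{\eta=0\}$. No
regularity of the obstacle is needed. Here $\|\cdot\|$ is the $L^2$ norm.

\begin{lemma}\label{lem:smooth}
Let $\eta:\mathbb R^d\to[0,1]$ be Lipschitz with compact support. Let $v_0$ be a
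measurable vector field with $|v_0|\le\eta^2$ and $g=\dv v_0\in L^2$, and let $k\ge2$
be an even integer. Then there is $v\in H^1(\mathbb R^d;\mathbb R^d)$, vanishing
almost everywhere on $\{\eta=0\}$, such that $\dv v=g$ and
\begin{align}
\|Dv\|^2&\le Ck\|g\|^2+Ck^2\bigl(\|\nabla\eta\|^2
+2^{-k}\|\nabla\eta\|_\infty^2\|\eta\|^2\bigr),\label{sm1}\\
\int\rho|v|^2&\le C\int\rho\eta^2+C2^{-k}\|\eta\|^2
\qquad\text{for all measurable }0\le\rho\le1 .\label{sm2}
\end{align}
\end{lemma}

\begin{proof}
\emph{The integrand.} For $t\ge0$ and $z\in\mathbb R^d$, put
\[
\mu(t)=\frac{1+t^k}{1+(t/2)^k},\qquad \Psi(z)=\int_0^{|z|}t\,\mu(t)\,dt .
\]
Then $1\le\mu\le2^k$ and $0\le t\mu'(t)\le k\mu(t)$. The function $\Psi$ is smooth,
and the eigenvalues of its Hessian at $z$ lie in $[\mu(|z|),(k+1)\mu(|z|)]$. Hence
$F=(\nabla\Psi)^{-1}$ is smooth. Its Jacobian is symmetric, has eigenvalues in
$[2^{-k}/(k+1),1]$, and has condition number at most $k+1$ at every point.

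Since $\mu\le2$ on $[0,1]$, we have $\Psi(z)\le|z|^2$ for $|z|\le1$. Since
$\mu\ge2^{k-1}$ on $[2,\infty)$, we have $\Psi(z)\ge2^{k-3}|z|^2$ for $|z|\ge4$. Thus
\begin{equation}\label{growth}
|z|^2\le16+2^{3-k}\Psi(z)\qquad\text{for all }z .
\end{equation}

\emph{The minimizer.} Place the support of $\eta$ in the interior of a period cell of
a flat torus $\mathbb T$. Fix $0<\delta\le1$ and put $\sigma=\eta^2+\delta$. Let $z$
minimize the strongly convex functional $\int_{\mathbb T}\sigma\Psi(z)$ among the
$L^2$ fields with $\dv(\sigma z)=g$. The field $v_0/\sigma$ is a competitor of
modulus at most one, so
\begin{equation}\label{comp}
\int_{\mathbb T}\sigma\Psi(z)\le\int_{\mathbb T}|v_0|\le\|\eta\|^2 .
\end{equation}
Varying $z$ by $y/\sigma$ with $\dv y=0$ shows that $\nabla\Psi(z)$ is orthogonal to
all divergence-free fields. Therefore $z=F(\nabla h)$ for some $h\in H^1(\mathbb T)$.

Let $\partial^t$ be a difference quotient in a coordinate direction. Test the
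equation $\dv(\sigma F(\nabla h))=g$ with $\partial^{-t}\partial^th$. From
$\sigma\ge\delta$ and the strong monotonicity of $F$ we obtain
\[
\frac{\delta\,2^{-k}}{k+1}\,\|\partial^t\nabla h\|\le\|\nabla\sigma\|_\infty\|z\|+\|g\| .
\]
Hence $h\in H^2(\mathbb T)$ and $z\in H^1(\mathbb T)$. We use this only qualitatively.

\emph{The gradient estimate.} By the chain rule, $Dz=GH$ with $G=DF(\nabla h)$ and
$H=D^2h$, both symmetric. In an eigenbasis of $G$, with eigenvalues $G_i>0$,
\begin{equation}\label{trace}
\tr\bigl((Dz)^2\bigr)=\sum_{i,j}G_iG_jH_{ij}^2
\ge\frac1{k+1}\sum_{i,j}G_i^2H_{ij}^2=\frac{|Dz|^2}{k+1}.
\end{equation}
Put $v_\delta=\sigma z\in H^1(\mathbb T)$. Then $Dv_\delta=M_1+M_2$, where
$M_1=\sigma Dz$ and $M_2=z\,\nabla\sigma^\top$. Every periodic $H^1$ field satisfies
$\int\tr((Dv)^2)=\int(\dv v)^2$, as its Fourier series shows. Since
$\tr(M_2^2)=(z\cdot\nabla\sigma)^2\ge0$, inequality \eqref{trace} gives
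\[
\frac{\|M_1\|^2}{k+1}\le\|g\|^2+2\|M_1\|\,\|M_2\|,
\quad\text{and so}\quad
\|M_1\|^2\le2(k+1)\|g\|^2+4(k+1)^2\|M_2\|^2 .
\]
By \eqref{growth} and $\eta^2\le\min(1,\sigma)$,
\[
|M_2|^2=4\eta^2|\nabla\eta|^2|z|^2
\le64|\nabla\eta|^2+2^{5-k}\|\nabla\eta\|_\infty^2\,\sigma\Psi(z).
\]
In view of \eqref{comp}, this proves \eqref{sm1} for $v_\delta$, uniformly in
$\delta$.

\emph{The limit.} Inequality \eqref{growth} also gives
\begin{equation}\label{ptw}
|v_\delta|^2\le16\sigma^2+2^{3-k}\sigma\cdot\sigma\Psi(z).
\end{equation}
So $v_\delta$ is bounded in $H^1(\mathbb T)$. Along a sequence $\delta\to0$ it
converges, weakly in $H^1$ and strongly in $L^2$, to a field $v$ that satisfies
$\dv v=g$ and \eqref{sm1}. By \eqref{ptw} and \eqref{comp}, $v$ satisfies
\eqref{sm2}. On $\{\eta=0\}$ we have $\sigma=\delta$, so the integral of
$|v_\delta|^2$ over this set is $O(\delta)$, and $v$ vanishes there. Extend $v$ by
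zero outside the period cell.
\end{proof}

\subsection{Flow through an open cube}\label{sec:flow}

\begin{lemma}\label{lem:flow}
There is $\gamma_0=\gamma_0(d)\in(0,1/2)$ with the following property. Let $Q$ have
level $\ell\ge1$ and side $r$, with $\cp(Q)\le\gamma_0$. Let $X,X'\subset3Q$ be
disjoint sets, each of at least $2^{-d-1}r^d$ cells. Then there is $u\in\cV$,
supported on the faces interior to $5Q$, such that
\[
\dv u\ge0\text{ on }X,\qquad \dv u\le0\text{ on }X',\qquad \dv u=0\text{ elsewhere},
\]
\[
\sum_{X}\dv u=-\sum_{X'}\dv u=1,\qquad \cE(u)\le C\ell^2r^{-d}.
\]
\end{lemma}

\begin{proof}
The constants below do not depend on $\gamma_0$.

\emph{Step 1: a cutoff function.} Let $\phi$ be the minimizer in \eqref{cap}.
Truncation does not increase the functional, so $0\le\phi\le1$. Put $\phi'=\phi$ on
the cells with $w\le1$, and $\phi'=0$ on the others. Then
$\sum(\phi-\phi')^2\le\sum\bar w\phi^2$, and hence
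$\cD_{5Q}(\phi')\le C\gamma_0r^{d-2}$.

Define a continuous function $\zeta$ on $5Q$ as follows. At each grid vertex, take
the minimum of $\phi'$ over the cells of $5Q$ that touch the vertex. Then interpolate
multilinearly in each cell. On a cell $x$ we have $0\le\zeta\le\phi'(x)$, and both
$|\nabla\zeta|^2$ and $(\phi'(x)-\zeta)^2$ are at most
$C\cD_{3\{x\}\cap5Q}(\phi')$. Thus $\zeta$ vanishes on the cells with $w>1$,
$|\nabla\zeta|\le C$, and
\begin{equation}\label{zeta}
\int_{5Q}\bigl(|\nabla\zeta|^2+\bar w\zeta^2+r^{-2}(1-\zeta)^2\bigr)\le C\gamma_0r^{d-2}.
\end{equation}
Put $\eta(y)=\zeta(y)\max\{0,1-\operatorname{dist}(y,3Q)/r\}$ on $5Q$, and $\eta=0$
outside. Then $\eta$ is Lipschitz, $\eta=\zeta$ on $3Q$, and
\begin{equation}\label{eta}
\|\nabla\eta\|^2+\int\bar w\eta^2\le Cr^{d-2},\qquad \|\eta\|^2\le Cr^d,\qquad
\|\nabla\eta\|_\infty\le C .
\end{equation}

\emph{Step 2: a bounded flow.} For points $y,y'$ write $y_t=(1-t)y+ty'$. Every
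measurable $f\ge0$ satisfies the classical segment inequality
\begin{equation}\label{segment}
\int_{3Q}\int_{3Q}\int_0^1f(y_t)\,dt\,dy\,dy'\le2^d(3r)^d\int_{3Q}f .
\end{equation}
Indeed, change variables from $y$ to $y_t$ when $t\le1/2$, and from $y'$ to $y_t$
when $t>1/2$.

Let $\Gamma$ be the set of pairs $(y,y')\in X\times X'$ such that $\zeta\ge1/2$ on
the whole segment from $y$ to $y'$. Almost every other pair in $X\times X'$ satisfies
\[
1-\zeta(y)+|y'-y|\int_0^1|\nabla\zeta(y_t)|\,dt>\tfrac12 .
\]
By \eqref{segment}, Cauchy--Schwarz and \eqref{zeta}, these pairs have measure at
most
\[
Cr^d\int_{3Q}\bigl(1-\zeta+r|\nabla\zeta|\bigr)\le C\sqrt{\gamma_0}\,r^{2d}.
\]
We now fix $\gamma_0$ so small that this is at most $\frac12\,4^{-d-1}r^{2d}$. Then
$|\Gamma|\ge\frac12\,4^{-d-1}r^{2d}$.

Define $v_0$ as the average of the unit currents along the segments of $\Gamma$. That
is, for continuous fields $\varphi$,
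\[
\int v_0\cdot\varphi=\frac1{|\Gamma|}\int_\Gamma\int_0^1(y'-y)\cdot\varphi(y_t)\,dt\,dy\,dy' .
\]
By \eqref{segment}, the modulus of the right-hand side is at most $Cr^{1-d}$ times
the integral of $|\varphi|$ over $3Q\cap\{\zeta\ge1/2\}$. Hence $v_0$ is a function,
and $|v_0|\le C_1r^{1-d}\eta^2$ with $C_1=C_1(d)$. Taking $\varphi$ to be a gradient
shows that $g=\dv v_0$ is the density of $y$ minus the density of $y'$, for $(y,y')$
uniformly distributed in $\Gamma$. So $g$ is nonnegative on $X$ with integral $1$,
nonpositive on $X'$ with integral $-1$, and zero elsewhere. Moreover
$|g|\le Cr^{-d}$.

\emph{Step 3: smoothing.} Apply Lemma~\ref{lem:smooth} to $v_0/(C_1r^{1-d})$ with
$k=2\ell$, so that $2^{-k}=r^{-2}$, and with $\rho=\bar w$. The divergence of this
field has squared norm at most $Cr^{d-2}$. Using \eqref{eta} and multiplying back by
$C_1r^{1-d}$, we obtain an $H^1$ field $v$ that vanishes on $\{\eta=0\}$, with
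\begin{equation}\label{v}
\dv v=g,\qquad \|Dv\|^2+\int\bar w|v|^2\le Cr^{2-2d}\,\ell^2r^{d-2}=C\ell^2r^{-d}.
\end{equation}

\emph{Step 4: return to the grid.} Let $u_j(x)$ be the integral of $v_j$ over the
face $(x,j)$. The field $v$ vanishes in every cell that has $w>1$ or lies outside
$5Q$, so $u$ vanishes on all faces of these cells. In particular $u\in\cV$. By the
divergence theorem $\dv u(x)=\int_xg$, which gives the asserted signs and sums.

The trace and Poincar\'e inequalities, on one cell and on two adjacent cells, give
\[
\Bigl|u_j(x)-\int_{x'}v_j\Bigr|\le C\|Dv\|_{L^2(x')}\quad(x'=x,\ x+e_j),\qquad
\Bigl|\int_xv_j-\int_{x+e_i}v_j\Bigr|\le C\|Dv\|_{L^2(x\cup(x+e_i))}.
\]
Hence $u^\top A_0u\le C\|Dv\|^2$. If $u_j(x)\ne0$, then $w=\bar w\le1$ on both
adjacent cells, so
\[
W_j(x)u_j(x)^2\le C\sum_{x'\in\{x,\,x+e_j\}}\int_{x'}\bigl(\bar w|v|^2+|Dv|^2\bigr).
\]
Summing over the faces and using \eqref{v} bounds $\cE(u)$.
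\end{proof}

\subsection{The lower bound}\label{sec:lower}
Given $p$, let $\pi_R$ be a median of $p$ on the cube $R$. Then $\pi_x=p(x)$ on the
cells, so $p^\top\widehat Sp\le\cN(\pi)$.

At level $0$, the inequality $\Sigma\preceq4d(I+W)$ gives
$\cN_0(\pi)=p^\top Tp\le4d\,p^\top Sp$.

Let now $\ell\ge1$ and $r=2^\ell$. Consider an edge $e$ of level $\ell$ with
endpoints $R,R'$ such that $\delta_e=\pi_R-\pi_{R'}>0$. One endpoint is an open cube
$Q$ of level $\ell$, and both endpoints lie in $3Q$. The sets
\[
X=\{x\in R:\ p(x)\ge\pi_R\},\qquad X'=\{x\in R':\ p(x)\le\pi_{R'}\}
\]
are disjoint, and each has at least $\frac12(r/2)^d$ cells. Lemma~\ref{lem:flow}
provides $u_e\in\cV$, supported in $5Q$, with
\[
p^\top\dv u_e\ge\delta_e,\qquad \cE(u_e)\le C\ell^2r^{-d}.
\]
Put $u=\sum_er^d\delta_eu_e$, the sum running over all such edges. Each face lies in
the support of at most $C$ of the $u_e$. Therefore
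\[
p^\top\dv u\ge\cN_\ell(\pi),\qquad
\cE(u)\le C\sum_er^{2d}\delta_e^2\,\cE(u_e)\le C\ell^2\cN_\ell(\pi).
\]
By \eqref{var}, $\cN_\ell(\pi)\le C\ell^2\,p^\top Sp$. Summing over $\ell<\ell_*$
gives $p^\top\widehat Sp\le C\ell_*^3\,p^\top Sp$, which completes the proof of
Theorem~\ref{thm:main}. \qed

\begin{Remark}
For pure Stokes flow, that is, $w\in\{0,\infty\}$, the smallest positive eigenvalue
of $S$ is the square of the discrete inf-sup constant. Theorem~\ref{thm:main}
identifies it, for every voxel domain and up to powers of $\ell_*$, with the smallest
positive eigenvalue of $\widehat S$.
\end{Remark}

\section{Application of the analysis to the double saddle-point system}\label{sec:appl}

From now on $\gamma=\gamma_0$. Theorem~\ref{thm:main} and \eqref{PD} give
\begin{equation}\label{equiv}
C^{-1}\ell_*^{-4}\,\widehat S_2\preceq S_2\preceq C\,\widehat S_2 .
\end{equation}
This remains true after grounding, and then $\widehat S_2$ and $N_2$ are positive
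definite.

\subsection{Eigenvalue intervals}

\begin{theorem}\label{thm:eig}
Let Assumptions~\ref{ass1} and~\ref{ass2} hold, let the system be grounded, and let
$\cP$ be symmetric with $\frac12\cP_D\preceq\cP\preceq\frac32\cP_D$. Then the
eigenvalues of $\cP^{-1}\cK$ lie in
\[
[-C,\,-C^{-1}\ell_*^{-4}]\ \cup\ [2/3,\,C].
\]
In exact arithmetic, MINRES reduces the $\cP^{-1}$-norm of the residual by a factor
$\varepsilon\le1/2$ in at most $C\ell_*^2\log(1/\varepsilon)$ iterations.
\end{theorem}

\begin{proof}
Let $\cP_0=\blkdiag(\Sigma,S_2)$ and $Y=S_2^{-1/2}B\Sigma^{-1/2}$. Then
$YY^\top\preceq I$ and
\[
\cP_0^{-1/2}\cK\cP_0^{-1/2}=\begin{bmatrix}I&Y^\top\\ Y&YY^\top-I\end{bmatrix}.
\]
The singular value decomposition of $Y$ splits this matrix into scalars $\pm1$ and
$2\times2$ blocks with determinant $-1$ and trace in $[0,1]$. Its eigenvalues thus
have moduli between $(\sqrt5-1)/2$ and $(\sqrt5+1)/2$.

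By \eqref{equiv}, $C^{-1}\cP_0\preceq\cP\preceq C\ell_*^4\cP_0$. So the eigenvalues
of $\cP^{-1}\cK$ have moduli in $[C^{-1}\ell_*^{-4},C]$. Exactly $\dim\cV$ of them
are positive. On the subspace of vectors with zero pressure, which has this
dimension, the Rayleigh quotient of the pair $(\cK,\cP)$ is at least $2/3$. By the
Courant--Fischer theorem, all positive eigenvalues are at least $2/3$.

Finally, suppose that the spectrum lies in two intervals $[-a_1,-a_2]\cup[a_3,a_4]$
of equal length. Then $i$ steps of MINRES reduce the residual norm at least by the
factor $2\bigl((\theta-1)/(\theta+1)\bigr)^{\lfloor i/2\rfloor}$, where
$\theta=\sqrt{a_1a_4/(a_2a_3)}$ \cite[Section~3.1]{Greenbaum}. Extending the shorter
of our two intervals away from the origin gives $\theta\le C\ell_*^2$.
\end{proof}

In particular, if $\ell_*$ stays bounded as the sample grows, so does the number of
iterations.

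\subsection{Cost}
We use the following result of Kyng and Sachdeva \cite[Theorem~1.1]{KS}. Given a
graph Laplacian $M$ with $\nu$ nonzero entries, a randomized algorithm computes in
$O(\nu\log^3\nu)$ expected operations a Cholesky factorization, with
$O(\nu\log^3\nu)$ nonzero entries, of a matrix $Z$ that satisfies
$\frac12M\preceq Z\preceq\frac32M$ with high probability. The bounds do not depend on
the edge weights. The result extends to positive definite matrices of Laplacian type
by adding one ground vertex.

\begin{corollary}\label{cor:cost}
Under Assumptions~\ref{ass1} and~\ref{ass2}, and in exact arithmetic, the following
holds with high probability. For a consistent system with $\cK$ and
$\varepsilon\le1/2$, one can build $\cP$ as in Theorem~\ref{thm:eig} and reduce the
$\cP^{-1}$-norm of the residual by the factor $\varepsilon$ in
$O(n\log^5n\,\log(1/\varepsilon))$ expected operations. The implied constant does not
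depend on $w$ or on the values of the entries of $A_2$.
\end{corollary}

\begin{proof}
Cubes with $5Q\not\subset\Omega$ are closed by Lemma~\ref{lem:closed}(i). For all the
other cubes, the minimization problems in \eqref{cap} together form one block
diagonal system. It is positive definite, of Laplacian type, and has $O(n\log n)$
nonzero entries.

At $\phi=0$, the sum of the expressions in braces in \eqref{cap} is at most
$\sum_Q5^dr^{d-2}\le Cn$. Hence $O(\log n)$ conjugate gradient steps, preconditioned
as in \cite{KS}, bring this sum within $\gamma/2$ of its minimum. Evaluating each
expression at the computed $\phi$ then gives a value in $[\cp(Q),\cp(Q)+\gamma/2]$.
Declare $Q$ open if this value is at most $\gamma$. This choice satisfies
\eqref{open}, and the cost so far is $O(n\log^5n)$.

Next apply \cite{KS} to $\Sigma$ and to $N_2$, which have $O(n)$ nonzero entries.
Taking Schur complements preserves the semidefinite order. The two factorizations
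therefore define a matrix $\cP$ as in Theorem~\ref{thm:eig}, and a solve with $\cP$
costs $O(n\log^3n)$ operations. MINRES needs $O(\log^2n\,\log(1/\varepsilon))$ such
solves.
\end{proof}

By the proof of Theorem~\ref{thm:eig}, the residual norm used here is within a factor
$C\ell_*^2$ of the error in the norm of $\blkdiag(\Sigma,S_2)$.

\subsection{Two examples}\label{sec:examples}
Let $A_2=0$ and let $m$ be large.

\smallskip\noindent
\textbf{Single-scale preconditioners.} Since $A_0\succeq C^{-1}m^{-2}I$, we always
have $C^{-1}T\preceq S\preceq Cm^2T$. The SIMPLE matrix thus gives the bound $O(m)$
on the number of iterations per digit. With Laplacian solvers this is the cost
$n^{1+1/d}$, up to logarithms, quoted in the introduction.

Adding the mass matrix does not improve the order of the condition number. Split
$\Omega$ by a solid layer of cells at $x_1=m/2$, and put $w=0$ on one side and $w=1$
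on the other. The restrictions of $\cos(\pi(x_2+\frac12)/m)$ to the two sides are
eigenvectors of $T$, with eigenvalues of order $m^{-2}$. Their Rayleigh quotients for
$S$ are at least $C^{-1}$ on the free side, by a smooth test velocity in \eqref{var},
and at most $Cm^{-2}$ on the porous side, where $\Sigma\succeq I$. So every
preconditioner with inverse $aI+bT^{\dagger}$, $a,b\ge0$, leaves a condition number
of at least $C^{-1}m^2$.

\smallskip\noindent
\textbf{The empty box.} For this network, the factor $\ell_*$ in the upper bound of
Theorem~\ref{thm:main} cannot be removed. Take $w=0$, so that $\ell_*=L-2$, and let
$p(x)=\cos(\pi(x_1+\frac12)/m)$. Then $p^\top Sp\ge C^{-1}n$. Give each vertex $Q$ of
level $\ell$ the value $(1-\ell/\ell_*)\,p_Q$. The difference along each edge is at
most $C/\ell_*$, and the total conductance of each level is at most $Cn$. Hence
$p^\top\widehat Sp\le Cn/\ell_*$.

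\section{Conclusions}\label{sec:conc}

For the MAC discretization of Stokes--Brinkman flow, the full Schur complement of the
arrow matrix is equivalent to a sparse network up to a factor $O(\log^4n)$. This
holds for every voxel geometry and every scalar resistance. The network accounts for
the term $\Delta_2$, and so removes the dependence on the angle between the two arms.
Combined with a randomized Laplacian solver, it solves the system in nearly linear
time in exact arithmetic.

The result has limits. The bounds are polylogarithmic rather than uniform, and we do
not know the best exponents. The threshold $\gamma_0$ given by the proof is small and
has not been optimized, and we report no numerical experiments. The proof uses a
uniform grid, a constant viscosity, and a resistance that acts equally on all
velocity components.

Two questions remain open: whether a modified network gives a uniformly bounded
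condition number, and whether the factor $\ell^2$ in Lemma~\ref{lem:flow} can be
removed.

\end{document}
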